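\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Refine}{\textsc{Refine}}
\newcommand{\Solve}{\textsc{Solve}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{THE OPTIMAL RATE OF ITERATIVE REFINEMENT\\ WITH LOW-PRECISION SHIFTED SOLVES\\ FOR ACCRETIVE LINEAR SYSTEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast iterative refinement can converge when the inner precision is fixed and the condition number $\kappa$ is arbitrary. We assume that $A$ is accretive and that systems with $\alpha I+A$ can be solved up to relative perturbations of size $2^{-m}$, $m\ge 9$, in the right-hand side and the solution. A recursive choice of the regularization parameter $\alpha$ then gives backward error at most $2K^{-(m-6)}$ after $K=2^k$ accurate residuals, until the level of the working precision is reached. No condition on $\kappa$ is needed. With such a solver, no deterministic algorithm can guarantee less than $\frac12(2K)^{-(m+5)}$ with fewer than $K$ products with $A$, even for symmetric positive definite $A$ and with unlimited inner solves. For the forward error, the optimal cost per $m$ correct bits is likewise $\kappa^{1/(m+O(1))}$ residuals, given enough working precision. We construct the required solver from low-precision alternating-direction implicit (ADI) sweeps for Kronecker sums of sectorial tridiagonal matrices with nonpositive off-diagonal entries, assuming accurately precomputed coefficients and no overflow or underflow. For the three-dimensional convection-diffusion test problem on an $n^3$ grid and any $\gamma>0$, sweeps with $\log_2\log_2(2n)+O_\gamma(1)$ significant bits suffice, at a cost of $O(n^\gamma)$ sweeps per digit.
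\end{abstract}

\section{Introduction}

\subsection{Background}
Iterative refinement solves $Ax=b$ by computing residuals accurately and corrections cheaply. In the three-precision form of Carson and Higham \cite{CH}, corrections are computed with unit roundoff $u_r$, updates with unit roundoff $u$, and residuals with unit roundoff $u_f$. With a backward stable inner solver, convergence is guaranteed when $\kappa(A)u_r$ is sufficiently small. For a discretized differential equation, any fixed $u_r$ violates this condition once the mesh is fine enough.

One remedy is to shift the matrix, an idea that goes back to Riley \cite{Riley} and is used in low precision in \cite{HP}. Ge and Zhang \cite{GZ} observed that the general alternating-direction implicit (GADI) method \cite{JSZ} already contains a shift. For a splitting $A=M+N$, their algorithm GADI-IR computes
\begin{equation}\label{gadi}
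r=b-Ax,\qquad (\alpha I+M)z=r,\qquad (\alpha I+N)y=(2-\omega)\alpha z,\qquad x\leftarrow x+y,
\end{equation}
with the two solves in low precision. They found that increasing $\alpha$ restores convergence in half precision, and that a large $\alpha$ costs many iterations. Ge, Vieubl\'e and Zhang \cite{GVZ} refined the analysis. Other stationary iterations in mixed precision are studied in \cite{Lind,YS}.

This raises a basic question. If the shift may change from one solve to the next, how ill-conditioned a system can a fixed low precision handle, and at what cost?

\subsection{Challenges}
The analyses in \cite{GZ,GVZ} charge each solve with a backward error of order $u_r$ in the matrix. They therefore require the shifted matrices to have condition numbers below $1/u_r$. For commuting positive semidefinite $M,N$ and $\kappa u_r\gg1$, this forces $\alpha\gtrsim u_r\|A\|$. A step of \eqref{gadi} multiplies the slowest error component by at least $1-2\lambda_{\min}(A)/\alpha$. At least of order $\kappa u_r$ steps are then needed, and the logarithmic iteration count of ADI with several shifts \cite{Wach} is out of reach.

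Structured solvers can do better than this error model allows. A solver based on the fast Fourier transform (FFT), for example, in effect perturbs only its input and output vectors. This does not rescue ordinary refinement. Take $A=\operatorname{diag}(1,1/\kappa)$ and the solver $(I+\eps e_1e_2^T)A^{-1}(I+\eps e_2e_1^T)$. Each step multiplies the error by
\[
-\begin{pmatrix}\eps^2\kappa&\eps\\ \eps\kappa&0\end{pmatrix},
\]
so the iteration diverges once $\eps^2\kappa\ge1$. Rounding a correction creates a large residual, and rounding that residual spoils the next correction. The bounds for mixed precision multigrid in \cite{MBT} similarly ask for a unit roundoff of order $\kappa^{-1/2}$.

\subsection{Contribution}
We answer the question for solvers that perturb only the vectors, by a relative amount $\eps=2^{-m}$ (Definition~\ref{def}).
\begin{itemize}
\item We give a recursive refinement algorithm for accretive matrices. For $m>6$, its backward error after $K=2^k$ residuals is at most $2\max\{K^{-(m-6)},256u\}$, whatever the condition number (Corollary~\ref{cor:back}). For $m\ge9$ and $\kappa u\le\eps/4$, it gains $m-8$ bits of forward accuracy per $4\kappa^{1/(m-6)}$ residuals, down to the usual limiting accuracy (Theorem~\ref{thm:forw}). The shifts are explicit.
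\item We prove that these rates are optimal among deterministic algorithms, up to an additive constant in $m$ (Theorem~\ref{thm:low}). Thus each factor $1/\eps$ in the condition number, up to a constant, doubles the number of accurate residuals needed.
\item We build such a solver from low-precision GADI steps, for Kronecker sums of sectorial tridiagonal matrices with nonpositive off-diagonal entries (Theorem~\ref{thm:adi}). For the convection-diffusion problem of \cite{GZ}, the number of bits needed in the sweeps grows only like $\log\log n$ (Corollary~\ref{cor:cd}).
\end{itemize}

Several ingredients have precedents. The recursion has the shape of a multigrid W-cycle \cite{Hack}, with shifts in place of grids. Lebedev and Finogenov \cite{LF} controlled rounding errors in Chebyshev iteration by ordering its parameters recursively. Derezi\'nski, Nakatsukasa and Rebrova \cite{DNR} proved condition-free rates for the backward error on positive semidefinite systems, using products with $A$ alone. Our lower bound uses the resisting oracle of Nemirovsky and Yudin \cite{NY}. Methods that simulate higher precision with several low-precision words, such as \cite{Rump}, make the solver itself more accurate and lie outside our model.

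\subsection{Preliminaries}
Unless stated otherwise, $\|\cdot\|$ is any vector norm or its subordinate matrix norm. We write $R_\alpha=(\alpha I+A)^{-1}$ and call $A$ \emph{accretive} if $\|R_\alpha\|\le1/\alpha$ for all $\alpha>0$. In the 2-norm this means $A+A^*\succeq0$. In the $\infty$-norm it holds for every row diagonally dominant matrix with nonnegative diagonal. For accretive $A$ and $0<\alpha\le\beta$,
\begin{equation}\label{two}
R_\beta(\alpha I+A)=I-(\beta-\alpha)R_\beta,\qquad \|R_\beta(\alpha I+A)\|\le2 .
\end{equation}

\begin{definition}\label{def}
A \emph{shifted solver} for $A$ takes $\alpha>0$ and $r$ and returns a vector $\hat y$. It is \emph{$\eps$-stable} if always
\begin{equation}\label{stable}
\hat y=R_\alpha(r+f)+g,\qquad \|f\|\le\eps\|r\|,\qquad \|g\|\le\eps\|R_\alpha r\|+\eps^2\|r\|/\alpha .
\end{equation}
It is \emph{$\eps$-accurate} if always $\|\hat y-R_\alpha r\|\le\eps\|r\|/\alpha$.
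\end{definition}

Condition \eqref{stable} holds if one rounds $r$, solves exactly and rounds the result, each rounding having relative error at most $\eps$. The vectors $f$ and $g$ are otherwise arbitrary and may change from call to call. We put $m=\log_2(1/\eps)$.

Let $L\ge\|A\|$ be a known bound. In working precision, we assume that for $\alpha\le L$ the residual $r-(\alpha I+A)y$ is computed with error at most $u(\|r\|+L\|y\|)$. A sum $v+w$ is computed with error at most $u\|v+w\|$. Thus $u$ includes the usual factor that depends on the number of nonzeros in a row. Throughout, we assume that no overflow or underflow occurs. The normwise backward error of $\hat x$ is
\[
\eta(\hat x)=\frac{\|b-A\hat x\|}{\|A\|\|\hat x\|+\|b\|}.
\]

\section{Error analysis}

\subsection{The recursive refinement framework}
Choose regularization parameters with
\begin{equation}\label{shifts}
\alpha_0=L,\qquad 64\eps\,\alpha_{j-1}\le\alpha_j\le\alpha_{j-1}\quad(1\le j\le k),\qquad \alpha_k\ge256uL .
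\end{equation}
Algorithm~\ref{alg} solves the system with shift $\alpha_j$. It makes one low-precision solve with that shift, between two recursive calls with the larger shift $\alpha_{j-1}$. The first call makes the residual small enough to be rounded safely. The second removes the large residual caused by rounding the correction.

\begin{algorithm}[h]
\caption{$\Refine(j,r)$: approximate solution of $(\alpha_jI+A)y=r$}\label{alg}
\begin{algorithmic}
\If{$j=1$} \Return $\Solve(\alpha_1,r)$ \Comment{$u_r$}\EndIf
\State Step 1: $y_1=\Refine(j-1,r)$
\State Step 2: $r_1=r-(\alpha_jI+A)y_1$ \Comment{$u$}
\State Step 3: $y_2=y_1+\Solve(\alpha_j,r_1)$ \Comment{solve in $u_r$, sum in $u$}
\State Step 4: $r_2=r-(\alpha_jI+A)y_2$ \Comment{$u$}
\State Step 5: \Return $y_2+\Refine(j-1,r_2)$ \Comment{$u$}
\end{algorithmic}
\end{algorithm}

A call of $\Refine(k,\cdot)$ uses $2^k-1$ solves, $2^k-2$ residuals and storage for $O(k)$ vectors. The indices of the shifts in its solves run through $1,2,1,3,1,2,1,4,\dots$.

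\subsection{Backward analysis}
\begin{theorem}\label{thm:main}
Let $A$ be accretive, let $\Solve$ be $\eps$-stable, and let \eqref{shifts} hold. For $1\le j\le k$ and every $r$, the computed vector $\hat y=\Refine(j,r)$ satisfies
\begin{equation}\label{inv}
\|r-(\alpha_jI+A)\hat y\|\le\tfrac12\alpha_j\|R_{\alpha_j}r\| ,
\end{equation}
and consequently
\begin{equation}\label{back}
\|r-A\hat y\|\le2\alpha_j\|\hat y\| .
\end{equation}
\end{theorem}

\begin{proof}
Multiplying the residual in \eqref{inv} by $R_{\alpha_j}$ gives $\|\hat y-R_{\alpha_j}r\|\le\frac12\|R_{\alpha_j}r\|$. Hence $\|R_{\alpha_j}r\|\le2\|\hat y\|$, and \eqref{back} follows from \eqref{inv}.

We prove \eqref{inv} by induction. Put $\alpha=\alpha_j$, $\beta=\alpha_{j-1}$, $B=\alpha I+A$ and $x=B^{-1}r$. If $r=0$, every computed vector is zero. All bounds are homogeneous, so we may assume $\|x\|=1$. Then
\[
\|r\|\le\|B\|\le2L,\qquad \eps\beta\le\alpha/64,\qquad uL\le\alpha/256,\qquad \alpha\le\beta\le L .
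\]

For $j=1$ we have $\beta=L$. In \eqref{stable}, $\|f\|\le\alpha/32$ and $\|g\|\le\eps(1+1/32)$. So $\|r-B\hat y\|=\|f+Bg\|\le0.07\alpha$.

Let $j>1$. By the induction hypothesis, for every $s$ the vector $v=\Refine(j-1,s)$ satisfies
\begin{equation}\label{sub}
\|v-R_\beta s\|\le\tfrac12\|R_\beta s\|,\qquad \|v\|\le\tfrac32\|R_\beta s\|,\qquad \|s-Bv\|\le2\beta\|R_\beta s\| .
\end{equation}
The last bound uses $s-Bv=s-(\beta I+A)v+(\beta-\alpha)v$.

\emph{Steps 1 and 2.} By \eqref{two}, $\|R_\beta r\|\le2$ and $\|x-R_\beta r\|\le1$. Then \eqref{sub} gives
\[
\|y_1\|\le3,\qquad \|x-y_1\|\le2,\qquad \|r-By_1\|\le4\beta .
\]
The computed residual is $r_1=B(x-y_1)+\Delta_1$, with $\|\Delta_1\|\le5uL\le0.02\alpha$. Therefore $\|r_1\|\le4.02\beta$ and $\|R_\alpha r_1\|\le2.02$.

\emph{Step 3.} The solver returns $x-y_1+R_\alpha(\Delta_1+f)+g$, where
\[
\|f\|\le4.02\,\eps\beta\le0.063\alpha,\qquad \|g\|\le2.02\,\eps+0.063\,\eps\le2.1\eps .
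\]
Let $h_1$ be the rounding error of the sum. Then
\[
y_2=x+R_\alpha(\Delta_1+f)+g+h_1,\qquad \|h_1\|\le1.2u,\qquad \|y_2\|\le1.2 .
\]

\emph{Step 4.} The computed residual is
\[
r_2=-\Delta_1-f-B(g+h_1)+\Delta_2,\qquad \|\Delta_2\|\le3.2uL .
\]
It may be as large as $\eps L$, but $R_\beta r_2$ is small. Indeed, by \eqref{two},
\[
\beta\|R_\beta r_2\|\le\|\Delta_1\|+\|\Delta_2\|+\|f\|+2\beta(\|g\|+\|h_1\|)
\le10.6uL+0.063\alpha+4.2\,\eps\beta\le0.18\alpha .
\]

\emph{Step 5.} Let $v=\Refine(j-1,r_2)$. By \eqref{sub}, $\|v\|\le0.27$ and $\|r_2-Bv\|\le0.36\alpha$. The result is $\hat y=y_2+v+h_2$, with $\|h_2\|\le1.5u$. Thus
\[
\|r-B\hat y\|=\|r_2-Bv-\Delta_2-Bh_2\|\le0.36\alpha+6.2uL\le\alpha/2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:back}
Let $A\neq0$ be accretive and $b\ne0$. Let $\Solve$ be $2^{-m}$-stable with $m>6$, and let $u\le1/256$. Take $L=\|A\|$ and $\alpha_j=L\max\{(64\eps)^j,256u\}$. Then $\hat x=\Refine(k,b)$ uses fewer than $K=2^k$ residuals and solves, and
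\[
\eta(\hat x)\le2\max\{K^{-(m-6)},\,256u\}.
\]
\end{corollary}

\begin{proof}
These shifts satisfy \eqref{shifts}, and $(64\eps)^k=K^{-(m-6)}$. Apply \eqref{back}.
\end{proof}

The method is thus backward stable in working precision after a number of steps that depends only on $m$ and $u$.

\subsection{Forward analysis}
Now let $A$ be nonsingular, $0<\mu\le1/\|A^{-1}\|$ and $\kappa=L/\mu$. We use Algorithm~\ref{alg} inside the usual outer loop,
\begin{equation}\label{outer}
\hat x_{i+1}=\hat x_i+\Refine(k,\,b-A\hat x_i).
\end{equation}
The outer residual is computed in precision $u_f\le u$ and then rounded. We assume that its error is at most $u\|b-A\hat x_i\|+u_f(\|b\|+L\|\hat x_i\|)$.

\begin{theorem}\label{thm:forw}
Let $A$ be accretive and let $\Solve$ be $2^{-m}$-stable with $m>6$. Suppose that $256\kappa u\le\rho\le1/8$, and take
\[
\alpha_j=\max\{(64\eps)^jL,\ \rho\mu\},\qquad k=\Bigl\lceil\frac{\log_2(\kappa/\rho)}{m-6}\Bigr\rceil .
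\]
Then a step of \eqref{outer} uses fewer than $2(\kappa/\rho)^{1/(m-6)}$ residuals and solves, and
\[
\|x-\hat x_{i+1}\|\le4\rho\|x-\hat x_i\|+(u+3\kappa u_f)\|x\| .
\]
In particular, let $m\ge9$, $\kappa u\le\eps/4$, $\rho=64\eps$ and $\hat x_0=0$. Then for $0<\delta<1$ the relative error is at most $\delta+2(u+3\kappa u_f)$ after at most
\begin{equation}\label{upper}
4\kappa^{1/(m-6)}\Bigl\lceil\frac{\log_2(1/\delta)}{m-8}\Bigr\rceil
\end{equation}
residuals.
\end{theorem}

\begin{proof}
The shifts satisfy \eqref{shifts}, with $\alpha_k=\rho\mu$. Put $e=x-\hat x_i$ and write the computed residual as $Az$. Since $\kappa u\le\rho/256$,
\[
\|z-e\|\le\kappa u\|e\|+\kappa u_f(2\|x\|+\|e\|)\le\frac{\rho}{128}\|e\|+2\kappa u_f\|x\| .
\]
By \eqref{back}, the correction $\hat y$ satisfies $\|z-\hat y\|\le2\rho\|\hat y\|$. Hence $\|z-\hat y\|\le3\rho\|z\|$, and
\[
\|e-\hat y\|\le3\rho\|e\|+(1+3\rho)\|z-e\|\le3.02\rho\|e\|+2.75\kappa u_f\|x\| .
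\]
The update adds an error of at most $u(\|x\|+\|e-\hat y\|)$, which proves the recurrence. The step uses $2^k-1$ residuals and solves. For $\rho=64\eps$ we have $4\rho=2^{8-m}\le1/2$ and $2^k\le4\kappa^{1/(m-6)}$, which gives \eqref{upper}.
\end{proof}

\section{Optimality of the regularization}
We now show that no choice of shifts, and no way of combining the computed vectors, does substantially better. In this section all norms are 2-norms.

An \emph{algorithm} is any deterministic procedure that receives $b$ and learns about $A$ only from exact products $Aw$ and from calls to a shifted solver. It may make any finite number of solver calls and any exact computations. Only the products are counted.

\begin{theorem}\label{thm:low}
Let $0<\eps\le1/2$, and let $k\ge0$ and $q\ge1$ be integers. Consider an algorithm that uses fewer than $q2^k$ products. There are a real symmetric positive definite matrix $A$ of order $(k+1)(q2^{k+1}+1)$, a vector $b$ and an $\eps$-stable solver for $A$ such that
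\[
\kappa_2(A)\le2(32/\eps)^k
\]
and the output $\hat x$ satisfies
\[
\|x-\hat x\|\ge\tfrac34(\eps/8)^q\|x\| .
\]
If $q=1$, then also $\eta(\hat x)\ge\frac12(\eps/32)^{k+1}$.
\end{theorem}

With $K=2^k$, the last bound equals $\frac12(2K)^{-(m+5)}$, to be compared with Corollary~\ref{cor:back}.

The proof uses a tridiagonal matrix that is a small multiplicative perturbation of a diagonal matrix, but whose inverse couples indices that are $2^k$ apart. Put
\[
\sigma=\eps/8,\qquad \lambda_j=(\sigma/4)^j,\qquad n=q2^k .
\]
For $t\in\{0,\dots,n\}$, let the \emph{level} $\ell(t)$ be the largest $j\le k$ such that $2^j$ divides $t$. An index $t$ of level $j<k$ has the two \emph{parents} $t\pm2^j$, both of higher level. An index $t>0$ of level $k$ has the single parent $t-2^k$. The index $0$ has none. Define
\[
E_{tp}=\begin{cases}\sigma\,2^{\ell(t)-\ell(p)}&\text{if $p$ is a parent of $t$},\\0&\text{otherwise},\end{cases}
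\]
and let
\[
X=I-E,\qquad D=\operatorname{diag}(\lambda_{\ell(t)}),\qquad T=X^TDX .
\]

\begin{lemma}\label{lem:path}
The matrix $T$ is tridiagonal, and $\nu:=\|E\|\le\sqrt3\,\sigma$. The solution of $T\xi=e_0$ satisfies $\xi_n\ge(1-\nu)\sigma^q\|\xi\|$.
\end{lemma}

\begin{proof}
We have $w^TTw=\sum_t\lambda_{\ell(t)}(Xw)_t^2$. Every mixed term joins either an index and a parent, or the two parents of one index. In both cases the two indices are consecutive multiples of $2^j$ for some $0\le j\le k$.

Fix such a pair with $j\ge1$. Exactly one of its members, say $p$, has the other, $p'$, as a parent, and $\ell(p)=j$. The coefficient of $2w_pw_{p'}$ receives exactly two contributions. One comes from the term $t=p$, and the other from the midpoint of the pair, which has level $j-1$. Their sum is
\[
-\lambda_j\,\sigma2^{j-\ell(p')}+\lambda_{j-1}\cdot\frac\sigma2\cdot\sigma2^{j-1-\ell(p')}=0 .
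\]
Only pairs at distance one remain, so $T$ is tridiagonal.

The row sums of $E$ are at most $\sigma$. An index $p$ is a parent of at most two indices of each lower level, and of at most one index of its own level. So the column sums are at most $3\sigma$, and $\|E\|\le\sqrt3\,\sigma$.

Row $0$ of $E$ vanishes, so $X^Te_0=e_0$ and $X\xi=e_0/\lambda_k$. The rows of level $k$ give $\xi_0=1/\lambda_k$ and $\xi_t=\sigma\xi_{t-2^k}$. Hence $\xi_n=\sigma^q/\lambda_k$, while $\|\xi\|\le1/((1-\nu)\lambda_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\mathcal D$ be a fixed diagonal matrix in which each of $\lambda_0,\dots,\lambda_k$ occurs $2n+1$ times. We shall choose orthonormal vectors $v_0,\dots,v_n$ with $\mathcal Dv_t=\lambda_{\ell(t)}v_t$. With $V=[v_0,\dots,v_n]$, set
\[
\mathcal X=I-VEV^T,\qquad A=\mathcal X^T\mathcal D\mathcal X=\mathcal D+V(T-D)V^T,\qquad b=v_0 .
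\]
Since $\nu\le0.11$,
\[
\kappa_2(A)\le\Bigl(\frac{1+\nu}{1-\nu}\Bigr)^2\lambda_k^{-1}\le2(32/\eps)^k .
\]
Also $AV=VT$, so the solution is $x=V\xi$.

\emph{The solver.} It returns $\hat y=(\alpha I+\mathcal D)^{-1}r$, which does not depend on $V$. To verify \eqref{stable}, put $w=\mathcal X^{-1}\hat y$. Then $\alpha\|w\|\le\|r\|/(1-\nu)$ and $(\alpha\mathcal X^T\mathcal X+A)w=\mathcal X^Tr$. Thus $w=R_\alpha(r+f)$, where
\[
f=(\mathcal X^T-I)r-\alpha(\mathcal X^T\mathcal X-I)w,\qquad
\|f\|\le\Bigl(\nu+\frac{2\nu+\nu^2}{1-\nu}\Bigr)\|r\|\le3.4\nu\|r\|\le\eps\|r\| .
\]
Finally, $g=\hat y-w$ satisfies $\|g\|\le\nu\|w\|\le\eps(\|R_\alpha r\|+\eps\|r\|/\alpha)$.

\emph{The products.} Fix $v_0$ in advance. We may assume that the algorithm asks for exactly $n-1$ products $Aw_1,\dots,Aw_{n-1}$. Let $w_n=\hat x$ be its output. Once $w_t$ is known, choose a unit vector $v_t$ in the required eigenspace of $\mathcal D$, orthogonal to $v_0,\dots,v_{t-1}$ and to $w_1,\dots,w_t$. This is possible because the eigenspace has dimension $2n+1$.

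All later vectors $v_s$ are also orthogonal to $w_t$. So $V^Tw_t$ is supported on $\{0,\dots,t-1\}$. As $T-D$ is tridiagonal, $Aw_t$ is determined by $v_0,\dots,v_t$. Every answer can therefore be given when it is requested, and all answers agree with the final matrix $A$.

\emph{The error.} The output is orthogonal to $v_n$. By Lemma~\ref{lem:path},
\[
\zeta:=\frac{\|x-\hat x\|}{\|x\|}\ge\frac{\xi_n}{\|\xi\|}\ge\tfrac34\sigma^q .
\]
For the backward error, use $\|b-A\hat x\|\ge\lambda_{\min}(A)\zeta\|x\|$ and $\|A\|\|\hat x\|+\|b\|\le(2+\zeta)\|A\|\|x\|$. When $q=1$, they give
\[
\eta(\hat x)\ge\frac{\zeta}{(2+\zeta)\kappa_2(A)}\ge\frac{\sigma}{4\kappa_2(A)}\ge\tfrac12(\eps/32)^{k+1}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:low}
Let $m\ge1$, $\kappa\ge2$ and $0<\delta\le1/2$. Suppose that an algorithm attains relative error $\delta$ for all symmetric positive definite $A$ with $\kappa_2(A)\le\kappa$, of any order, and all $2^{-m}$-stable solvers. Then in the worst case it uses at least
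\[
\tfrac14\kappa^{1/(m+5)}\Bigl\lfloor\frac{\log_2(1/(2\delta))}{m+3}\Bigr\rfloor
\]
products with $A$.
\end{corollary}

\begin{proof}
Let $q$ be the integer part displayed, and assume $q\ge1$. Take $k=\lfloor\log_2(\kappa/2)/(m+5)\rfloor$. Then $2(32/\eps)^k\le\kappa$, $2^k\ge\frac14\kappa^{1/(m+5)}$ and $\frac34(\eps/8)^q>\delta$. Apply Theorem~\ref{thm:low}.
\end{proof}

This matches \eqref{upper} up to constants and a bounded change in $m$. In particular, for fixed $\eps$ the exact-arithmetic count $O(\log\kappa)$ cannot be guaranteed.

\section{Inner solvers and model problems}
We turn to floating-point solvers that satisfy \eqref{stable}. Whenever a lemma assumes $\eps$-accurate solvers, we also assume that rounding, scaling or adding vectors in low precision has relative error at most $\eps$.

\subsection{Transform solvers}
Let $A=Q\operatorname{diag}(\lambda_i)Q^*$, with $Q$ unitary and $\re\lambda_i\ge0$. Suppose that products with $Q$ and $Q^*$, including the rounding of the input, have relative error at most $\eps_0\le1$ in the 2-norm. Suppose that multiplication by $(\alpha+\lambda_i)^{-1}$ has relative error at most $\eps_0$ as well.

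The first product returns $Q^*(r+f)$, with $\|f\|\le\eps_0\|r\|$. The other two stages return $R_\alpha(r+f)+g$, with $\|g\|\le3\eps_0\|R_\alpha(r+f)\|$. The solver is therefore $3\eps_0$-stable. For the radix-2 FFT of length $n$, one has $\eps_0=O(u_r\log n)$ \cite[Theorem 24.2]{Higham}.

\subsection{From accurate to stable solvers}
An $\eps$-accurate solver may have an error of size $\eps\|r\|/\alpha$ in any direction, which is more than \eqref{stable} allows. The resolvent identity lets us filter this error.

\begin{lemma}\label{lem:filter}
There are absolute constants $c,C>0$ with the following property. Let $A$ be accretive, with an $\eps$-accurate solver and $\eps\le c$. Then $O(\log(1/\eps))$ solver calls and low-precision vector operations give a $C\eps\log(1/\eps)$-stable solver.
\end{lemma}

\begin{proof}
Put $q=\lceil\log_2(1/\eps)\rceil$, $\beta_l=2^l\alpha$ and $S_l=R_{\beta_l}$. Since $S_l-S_{l+1}=\beta_lS_lS_{l+1}$,
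\[
R_\alpha r=S_qr+\sum_{l=0}^{q-1}\beta_lS_lS_{l+1}r .
\]
Use the solver to compute $\hat z_l\approx S_lr$ for $1\le l\le q$, and then $\hat y_l\approx S_l(\beta_l\hat z_{l+1})$ for $0\le l<q$. Add $\hat z_q,\hat y_{q-1},\dots,\hat y_0$ in this order.

Let $\theta=\|R_\alpha r\|+\eps\|r\|/\alpha$ and $\Delta_l=\hat z_l-S_lr$. Then $\|\Delta_l\|\le\eps\|r\|/\beta_l\le2^{-l}\theta$, and \eqref{two} gives $\|\hat z_l\|\le2\theta$. Hence
\[
\hat y_l=(S_l-S_{l+1})r+\beta_lS_l\Delta_{l+1}+g_l,\qquad \|g_l\|\le6\eps\theta .
\]
The middle term equals $R_\alpha f_l$, where $f_l=\beta_l(\alpha I+A)S_l\Delta_{l+1}$. By \eqref{two}, $\|f_l\|\le\eps\|r\|$. Also $\|\Delta_q\|\le\eps\theta$.

The partial sums telescope and have norm $O(\theta)$, so the $q$ additions contribute an error $O(q\eps\theta)$. The result is $R_\alpha(r+\sum_l f_l)+g$, with $\|\sum_lf_l\|\le q\eps\|r\|$ and $\|g\|=O(q\eps\theta)$. This is \eqref{stable} with $O(q\eps)$ in place of $\eps$.
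\end{proof}

\subsection{Alternating-direction solvers}
From now on all norms are 2-norms. A matrix $M$ is \emph{$\tau$-sectorial}, $\tau>0$, if $v^*Mv$ lies in the sector $\Sigma_\tau=\{z:|\im z|\le\tau\re z\}$ for all complex $v$.

We use the theorem of Crouzeix and Palencia \cite{CP}: $\|\varphi(M)\|\le(1+\sqrt2)\sup_{W(M)}|\varphi|$ for every $\varphi$ holomorphic near the numerical range $W(M)$.

\begin{lemma}\label{lem:adi}
Let $A=M+N$, where $MN=NM$, $M$ is $\tau$-sectorial and $N$ is accretive. Suppose that $M$ and $N$ have $\eps$-accurate solvers, with $\eps\le c_\tau$. Then $A$ has a $C_\tau\eps\log^2(1/\eps)$-accurate solver. It uses $O_\tau(\log^2(1/\eps))$ solver calls and low-precision vector operations, and no products with $M$ or $N$.
\end{lemma}

\begin{proof}
Fix $\alpha$ and assume $\|r\|=1$. We apply \eqref{gadi} with $\omega=0$ to the splitting $(\alpha I+M)+N$, and we update the residual by solves, as is customary for matrix equations \cite{SS}. Starting from $r_0=r$, step $i$ with shift $p=p_i\ge\alpha$ computes
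\begin{align*}
z&=((p+\alpha)I+M)^{-1}r_{i-1},& y_i&=2p(pI+N)^{-1}z,\\
w&=2pz-r_{i-1},& r_i&=2p(pI+N)^{-1}w-w .
\end{align*}
The output is $y_1+\dots+y_q$. Let $\chi_i(\zeta)=(p_i-\zeta)/(p_i+\zeta)$ and $G_i=\chi_i(\alpha I+M)\chi_i(N)$. Both factors of $G_i$ are Cayley transforms of accretive matrices, so they are contractions. In exact arithmetic,
\[
r_i=G_ir_{i-1},\qquad y_i=R_\alpha(I-G_i)r_{i-1}.
\]

\emph{Rounding errors.} The computed vectors satisfy
\[
\hat r_i=G_i\hat r_{i-1}+\phi_i,\qquad \hat y_i=R_\alpha(I-G_i)\hat r_{i-1}+\psi_i,\qquad
\|\phi_i\|+\alpha\|\psi_i\|=O(\eps)\|\hat r_{i-1}\| .
\]
If $q\eps$ is small, then $\|\hat r_i\|\le2$, and
\[
\sum_{l\le i}\hat y_l=R_\alpha\Bigl(r-\hat r_i+\sum_{l\le i}\phi_l\Bigr)+\sum_{l\le i}\psi_l .
\]
These partial sums have norm $O(1/\alpha)$. Including the errors of the additions, the output therefore differs from $R_\alpha r$ by at most
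\[
\|R_\alpha G_q\cdots G_1r\|+O(q\eps/\alpha)\le\|\Pi(M)v\|+O(q\eps/\alpha),
\]
where $v=R_\alpha r$ and $\Pi(z)=\prod_i\chi_i(z+\alpha)$.

\emph{Choice of shifts.} Use the shifts $2^l\alpha$ for $0\le l\le\lceil3\log_2(1/\eps)\rceil$. Suppose that $z\in\Sigma_\tau$ and $|z|\le\alpha/\eps^3$. Then $\zeta=z+\alpha$ satisfies $1\le|\zeta|/p\le2$ for one of these shifts $p$. For that shift,
\[
\Bigl|\frac{p-\zeta}{p+\zeta}\Bigr|^2\le1-\frac{2p\re\zeta}{p^2+|\zeta|^2}\le1-\frac{4}{5\sqrt{1+\tau^2}} .
\]
Repeat each shift $O_\tau(\log(1/\eps))$ times, so that $|\Pi(z)|\le\eps$ for all such $z$. Then $q=O_\tau(\log^2(1/\eps))$.

\emph{Truncation error.} Put $\Lambda=\alpha/\eps^2$ and $v'=\Lambda(\Lambda I+M)^{-1}v$. For $z\in\Sigma_\tau$ with $|z|\ge\alpha/\eps^3$, we have $|\Lambda/(\Lambda+z)|\le\eps$. So $|\Pi(z)\Lambda/(\Lambda+z)|\le\eps$ on all of $\Sigma_\tau$, and
\[
\|\Pi(M)v'\|\le(1+\sqrt2)\eps/\alpha .
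\]
It remains to bound $v-v'$. Write $a(v)=\re v^*Mv$. Sectoriality gives $|v^*Mv'|\le(1+\tau)\sqrt{a(v)a(v')}$. Accretivity of $N$ gives $a(v)\le\re v^*r\le1/\alpha$. Since $\Lambda(v-v')=Mv'$,
\[
\Lambda\|v-v'\|^2=\re v^*Mv'-a(v')\le\tfrac14(1+\tau)^2a(v).
\]
Thus $\|v-v'\|\le(1+\tau)\eps/(2\alpha)$. As $\|\Pi(M)\|\le1$, we obtain $\|\Pi(M)v\|=O_\tau(\eps/\alpha)$.
\end{proof}

For the line solves we use cyclic reduction \cite{Hockney}. It is well known that eliminations free of cancellation are accurate for M-matrices; see, for example, \cite{AXY}. We need the following form of this fact.

\begin{lemma}\label{lem:line}
Let $T$ be a real accretive tridiagonal matrix of order $n$, with nonpositive off-diagonal entries. Suppose that $u_r\log_2(2n)\le1/16$, and that the coefficients of cyclic reduction for $\alpha I+T$ are stored with relative error at most $u_r$. Then cyclic reduction in precision $u_r$ takes $O(n)$ operations and is $16u_r\log_2(2n)$-accurate on real vectors.
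\end{lemma}

\begin{proof}
Order the odd-numbered unknowns first. Then
\[
\alpha I+T=\begin{pmatrix}D&-U\\-V&F\end{pmatrix},\qquad
(\alpha I+T)^{-1}=\begin{pmatrix}D^{-1}&D^{-1}U\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\0&S^{-1}\end{pmatrix}
\begin{pmatrix}I&0\\VD^{-1}&I\end{pmatrix}.
\]
Here $D$ is diagonal and positive, $U,V\ge0$, and $S=F-VD^{-1}U$ has order $\lfloor n/2\rfloor$. The Schur complement $S$ is again tridiagonal, with nonpositive off-diagonal entries and positive definite symmetric part.

Repeating the step writes $(\alpha I+T)^{-1}$ as a product of $2\lfloor\log_2n\rfloor+1$ nonnegative matrices, each with at most three nonzeros per row. Their entries are the stored coefficients. Applying one factor affects each term by at most four relative errors of size $u_r$, and rounding $r$ adds one more. The total is at most $j=8\log_2(2n)$. Since the factors are nonnegative,
\[
|\hat y-(\alpha I+T)^{-1}r|\le\frac{ju_r}{1-ju_r}\,(\alpha I+T)^{-1}|r|
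\]
componentwise. Take norms and use $\|(\alpha I+T)^{-1}\|\le1/\alpha$.
\end{proof}

A \emph{sweep} consists of the line solves along all grid lines in one direction. Its coefficients are computed once per shift, in $O(n)$ operations of sufficient precision, and are shared by all the lines.

\begin{theorem}\label{thm:adi}
Let $T_1,\dots,T_d$ be real $\tau$-sectorial tridiagonal matrices of order at most $n$, with nonpositive off-diagonal entries, and let
\[
A=\sum_{l=1}^dI\otimes\dots\otimes T_l\otimes\dots\otimes I .
\]
There are constants $c,C>0$, depending only on $d$ and $\tau$, such that the following holds. If $u_r\log_2(2n)\le\eps_0\le c$ and the coefficients are stored as in Lemma~\ref{lem:line}, then $A$ has an $\eps$-stable solver on real vectors with
\[
\eps=C\eps_0\log^{2d-1}(1/\eps_0).
\]
A solve takes at most $C\log^{2d-1}(1/\eps_0)$ sweeps and vector operations, all in precision $u_r$.
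\end{theorem}

\begin{proof}
The $d$ terms of $A$ commute and are $\tau$-sectorial, and their partial sums are accretive. Up to a permutation, the $l$th term is a direct sum of copies of $T_l$. By Lemma~\ref{lem:line}, a sweep is a $16\eps_0$-accurate solver for it.

Apply Lemma~\ref{lem:adi} $d-1$ times, with $M$ the next term and $N$ the sum of the previous ones. Each application multiplies both the error and the cost by $O(\log^2(1/\eps_0))$. Then apply Lemma~\ref{lem:filter}.
\end{proof}

Section 2 therefore applies to these matrices with $m=(1-o(1))\log_2(1/\eps_0)$ as $\eps_0\to0$. The case $d=2$ is the Sylvester equation $T_1Y+YT_2^T=F$ in the Frobenius norm.

\subsection{Three-dimensional convection-diffusion equation}
The first test problem of \cite{GZ} is the centered difference discretization of $-\Delta v+v_{x_1}+v_{x_2}+v_{x_3}=f$ on the unit cube. Its matrix is the Kronecker sum of three copies of
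\[
T=\operatorname{tridiag}(-1-s,\;2,\;-1+s)\in\mathbb R^{n\times n},\qquad s=\frac1{2n+2}.
\]

\begin{corollary}\label{cor:cd}
For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Suppose that the sweeps use at least $\log_2\log_2(2n)+C_\gamma$ significant bits, with coefficients stored as in Lemma~\ref{lem:line}, and that $(n+1)^2u\le2^{-11}$. Then for $0<\delta\le1/2$, the iteration \eqref{outer} started from zero reaches relative error
\[
\delta+2u+6(n+1)^2u_f
\]
on this problem after $O_\gamma(n^\gamma\log(1/\delta))$ sweeps and residuals.
\end{corollary}

\begin{proof}
Extend $v\in\mathbb C^n$ by $v_0=v_{n+1}=0$, and let $\partial v$ be its vector of first differences. Then
\[
\re v^*Tv=\|\partial v\|^2\ge\frac{4\|v\|^2}{(n+1)^2},\qquad
|\im v^*Tv|\le2s\|v\|\|\partial v\|\le\tfrac12\|\partial v\|^2 .
\]
So $T$ is $\frac12$-sectorial, and we may take $L=12$, $\mu=12/(n+1)^2$ and $\kappa=(n+1)^2$. Put $\eps_0=2^{-C_\gamma}$, with $C_\gamma$ so large that Theorem~\ref{thm:adi} applies and gives $m\ge6+2/\gamma$. Now use Theorem~\ref{thm:forw} with $\rho=1/8$.
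\end{proof}

\begin{remark}[Nonseparable problems]
Let $A_0\preceq A\preceq\chi A_0$ be symmetric positive definite, with $A_0$ as in Theorem~\ref{thm:adi}. Diffusion problems on a box with coefficients bounded above and below are of this type. Apply $\Refine$ to $A_0$ with the parameters of Theorem~\ref{thm:forw}, and put $z=A_0^{-1}r$. Then \eqref{back} gives $\|z-\hat y\|_{A_0}\le2\rho\|\hat y\|_{A_0}$, and hence $\|z-\hat y\|_{A_0}\le3\rho\|z\|_{A_0}$. With exact outer arithmetic and $\rho\le1/(8\chi)$, the iteration $x\leftarrow x+\chi^{-1}\Refine(k,b-Ax)$ therefore reduces the $A_0$-norm of the error by the factor $1-1/(2\chi)$ in each step.
\end{remark}

\section{Conclusion and Future work}
For accretive systems with a $2^{-m}$-stable shifted solver and $m\ge9$, a fixed inner precision places no limit on the condition number that can be treated. The backward error can be made to decay like $K^{-m+O(1)}$ in the number $K$ of accurate residuals, down to working precision, and no deterministic method in this model does better. The regularization parameters that attain this rate form a geometric sequence and are visited recursively. For the Kronecker sums of Theorem~\ref{thm:adi}, the inner solves can be carried out entirely by low-precision ADI sweeps.

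The results have three limitations. First, the constants are worst-case bounds. They are too large to certify IEEE half precision, its narrow exponent range is not modeled, and we report no numerical experiments. Second, the lower bound concerns the class of all $\eps$-stable solvers. A particular solver with componentwise error bounds might permit a faster method. Third, Lemma~\ref{lem:adi} needs commuting terms, so it does not cover the Hermitian/skew-Hermitian splitting used in the experiments of \cite{GZ}. By Lemma~\ref{lem:filter}, an extension to a noncommuting splitting would only require an approximation of $\alpha(\alpha I+A)^{-1}$ to a fixed accuracy in norm, at a cost independent of $\alpha$ and of the mesh.

\end{document}
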